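# A Sparse First Fundamental Theorem: Point Cloud Networks of Bounded Tensor Order Compute All Equivariant Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study point cloud networks that process rotation invariant scalars with permutation equivariant layers. We show that the polynomial invariants of any number of vectors are spanned by products of basic invariants of bounded treewidth. The bound depends only on the group action, and the result holds for every reductive group in every dimension. It follows that one fixed tensor order, independent of the number of points and of the degree, suffices to compute every equivariant polynomial exactly. For compact groups, the same order gives universal approximation of functions together with all their derivatives.

For planar rotations the optimal order is two. For rotations in space, order four suffices and order two does not.

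## 1. Introduction

Many functions of point clouds in vision, chemistry and physics ignore the order of the points and respond to rotations in a prescribed way. A simple way to build in both symmetries is to replace the cloud by its scalar products and then apply a permutation equivariant network. The ZZ-Net of Bökman, Kahl and Flinth [1] does this in the plane. It is universal with tensors of order two, whereas the earlier proof of Dym and Maron [5], which represents all equivariant polynomials, needs features of unbounded order.

The low order came with a weaker guarantee. The proof in [1] recovers the cloud by dividing by one of its points, and it cuts away the region where that point is small. Later proofs in higher dimensions also reconstruct the cloud. Such arguments show that the network separates orbits, which gives uniform approximation. They do not show which functions the network computes, or whether it can fit derivatives such as forces and Hessians. For example, the feature $t^3$ separates real numbers, but every smooth function of it has derivative zero at the origin. We ask whether bounded order and the full polynomial guarantee can be had together.

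**Tensor order and treewidth.** By the first fundamental theorem of invariant theory [25], the $O(d)$-invariant polynomials in $x_1,\dots,x_m\in\mathbb R^d$ are spanned by the monomials
$$\prod_{ij\in E(H)}\langle x_i,x_j\rangle, \tag{1}$$
where $H$ is a multigraph, possibly with loops. A network whose tensors carry $k$ point indices can sum (1) over all choices of points when $H$ has treewidth less than $k$. The treewidth of $H$ can be as large as $m-1$. However, the monomials (1) are linearly dependent, because the Gram matrix has rank at most $d$. The question is whether these dependencies eliminate all multigraphs of large treewidth.

Our main result is that they do, and that the same holds for every reductive group (Theorem 2). We use it to construct an architecture of bounded order that computes all equivariant polynomials and, for compact groups, is universal in every $C^s$ topology (Theorem 3). The polynomial statement covers rotations in any dimension, correspondences between independently rotated clouds, and noncompact groups such as the Lorentz group. Finally, we give explicit orders in two and three dimensions (Theorem 4) and show that order at least $d$ is needed in $\mathbb R^d$ (Proposition 5).

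### 1.1. Related work

Villar et al. [24] express equivariant functions through scalar products, with an unrestricted permutation invariant function on top. Weisfeiler–Leman tests of bounded dimension separate point clouds in every fixed dimension [2, 10]. This leads to networks that approximate continuous equivariant functions uniformly [9]; see [4] for a recent complete architecture. These results concern orbit separation and uniform approximation.

Exact representation of all polynomials is known for architectures built on representations of the rotation group, with a representation order that grows with the degree [5]. Hordan et al. [11] use order $\lfloor D/2\rfloor$ for degree $D$, and show that separating clouds of $m$ points takes degree $\Theta(m^2)$. Puny et al. [20] proposed the computable polynomials as a measure of the expressivity of graph networks. The role of treewidth in evaluating graph polynomials is well known [3, 14].

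The closest predecessor of Theorem 2 is the noncrossing basis for $SL_2$, due to Kempe [12] and to Rumer, Teller and Weyl [23]. Its graphs are outerplanar and so have treewidth at most two. The usual higher rank substitutes are standard monomials [6], webs [15] and noncrossing tableaux [17]. They do not come with a treewidth bound, and we know of no earlier bound even for $SL_3$.

**Notation.** We write $[m]=\{1,\dots,m\}$. Throughout, $V$ and $W$ are finite-dimensional, completely reducible real representations of a group $G$. Complete reducibility is automatic for continuous representations of compact groups and of semisimple Lie groups with finitely many components. It implies that the image of $G$ has reductive Zariski closure. A cloud is a tuple $X=(x_1,\dots,x_m)\in V^m$. We let $\mathcal R(m)$ be the space of continuous maps $V^m\to W$ that are $G$-equivariant and permutation invariant. The expression $a\pm C$ denotes a number within $C$ of $a$.

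## 2. Representing functions in $\mathcal R(m)$

### 2.1. A sparse spanning set for the invariants

We first describe the polynomials that a network of order $k$ can evaluate.

**Definition.** Take a finite tree, and attach to each node $t$ a *bag* $B_t\subseteq[m]$ with at most $k$ elements. Require that, for each $i$, the nodes whose bags contain $i$ form a connected or empty set. A *$k$-tree product* is a polynomial
$$\prod_t f_t\big((x_i)_{i\in B_t}\big),$$
where each $f_t$ is a $G$-invariant polynomial.

One might hope that $k=2$, as in ZZ-Net, is enough in all dimensions. A dimension count rules this out.

**Proposition 1.** *Let $G$ be $O(d)$ or $SO(d)$ acting on $\mathbb R^d$, and let $k<d$ and $n>\binom d2$. Some homogeneous invariant polynomial in $n$ vectors is not a sum of $k$-tree products. It can be chosen to be symmetric and to vanish whenever one of the vectors is zero.*

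The proof is in Section A.6. Thus $k$ must grow with the dimension. It need not grow with anything else.

**Theorem 2 (Sparse first fundamental theorem).** *There is an integer $k$, depending only on $G$ and $V$, such that for every $m$, every $G$-invariant polynomial on $V^m$ is a sum of $k$-tree products. The same holds over $\mathbb C$.*

We write $\kappa(G,V)$ for the least such $k$. For $O(d)$, the theorem says that every monomial (1) is a linear combination of monomials whose multigraphs have the same degrees and treewidth bounded in terms of $d$. For $SL_d$, it says that the Plücker ring of the Grassmannian $\mathrm{Gr}(d,m)$ is spanned by products of determinants of bounded treewidth, uniformly in $m$. The tree varies from term to term.

*Proof sketch.* The full proof occupies Sections A.1–A.4.

**Step 1: Separators.** It suffices to write each invariant as a sum of products $f'f''$, where the two factors share boundedly many points and divide a prescribed set of points in a balanced way. We argue dually: every nonzero linear functional must be nonzero on one such product. This reduces to a statement about products of determinants.

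**Step 2: Comparable degrees.** Suppose that every point has degree at most $M$. We regard the functional as a quantum state with total angular momentum zero. An operator version of the Steinitz lemma finds a balanced set of points with angular momentum $O(M)$. Then only $O(M)$ determinants cross the cut, however many points there are. Plücker relations reroute these determinants through a bounded set of points.

**Step 3: Arbitrary degrees.** The degrees may lie on arbitrarily many scales. Points of very large degree are then close to linearly dependent, in an algebraic sense. We replace them by problems of the kind treated in Step 2 and by problems in lower dimension. All these problems have to be cut along the same set of points, so the induction is carried out for several of them at once. ∎

### 2.2. An architecture of bounded order for $\mathcal R(m)$

Fix $k$. By Hilbert's finiteness theorem, the invariant polynomials on $V^k$ have finitely many generators $\gamma_1,\gamma_2,\dots$. The equivariant polynomial maps $V^k\to W$ have finitely many generators $\psi_1,\psi_2,\dots$ as a module over the invariants. For $\mathbf i\in[m]^k$, put $x_{\mathbf i}=(x_{i_1},\dots,x_{i_k})$. The class $\mathcal N_k(m)$ consists of the following networks.

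**Input.** The input channels are the tensors $(\gamma_a(x_{\mathbf i}))_{\mathbf i\in[m]^k}$.

**Weight unit.** Permutation equivariant affine layers on tensors of order $k$ [16] alternate with an entrywise activation $\rho$. The last affine layer outputs tensors $\alpha_1(X),\alpha_2(X),\dots$.

**Output.** The network returns
$$\Psi(X)=\sum_{\mathbf i\in[m]^k}\sum_c\alpha_c(X)_{\mathbf i}\,\psi_c(x_{\mathbf i}).$$

For continuous $\rho$ we have $\mathcal N_k(m)\subseteq\mathcal R(m)$. For $O(d)$ with $W=V=\mathbb R^d$, the input is just the Gram matrix, and the output has the form $\sum_i\alpha(X)_ix_i$.

**Theorem 3.** *There is an integer $k$, depending only on $G$, $V$ and $W$, such that the following hold for all $m$.*

*(i) With $\rho(t)=t^2$, the class $\mathcal N_k(m)$ is exactly the set of polynomial maps in $\mathcal R(m)$.*

*(ii) Let $G$ be compact, and let $\rho$ be smooth and not affine. For every $s\ge0$, every $C^s$ map in $\mathcal R(m)$ is a limit of networks in $\mathcal N_k(m)$, uniformly on compact sets together with all derivatives of order at most $s$.*

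*One may take $k=\kappa(G,V\oplus W^*)$. If $W$ is trivial or $W^*\cong V$, one may take $k=\kappa(G,V)$.*

See Section A.5 for the proof. No clouds are excluded. For instance, taking $G=SO(2)\times SO(2)$ and $V=\mathbb C^2$ covers the two-cloud functions of [1] on their whole domain.

## 3. Rotations in two and three dimensions

The proof of Theorem 2 gives no usable value of $\kappa$. In low dimensions there are direct arguments.

**Theorem 4.** *We have $\kappa(SO(2),\mathbb R^2)=2$ and $3\le\kappa(SO(3),\mathbb R^3)\le4$.*

The proof is in Section A.7. In the plane, $\mathcal N_2(m)$ has the form of the parallel architecture of [1], with the identity as vector unit. With a smooth non-affine activation it is therefore universal in every $C^s$, and no cut-off near the origin is needed. In space, the same guarantee holds for networks of order four on scalar products and triple products.

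Proposition 1 also gives a lower bound for the networks themselves.

**Proposition 5.** *Let $G$ be $O(d)$ or $SO(d)$, with $V=\mathbb R^d$ and $W=\mathbb R$ trivial. Let $k<d$ and let $\rho$ be smooth. There is an $s$ such that, for every $m\ge s$, some polynomial in $\mathcal R(m)$ is not a $C^s$ limit of networks in $\mathcal N_k(m)$ on any neighbourhood of the origin.*

This is proved in Section A.6. In particular, order two cannot give smooth universality in three dimensions.

### 3.1. Limitations of the results

We bound the tensor order, but the width and depth depend on the target function. The general bound on $\kappa$ uses a compactness argument and is not explicit. We do not know whether $\kappa(SO(d),\mathbb R^d)=d$, even for $d=3$. The results concern expressivity and make no claim about training.

## 4. Conclusions

In any fixed representation of a reductive group, the invariants of many vectors are spanned by products of bounded treewidth. Hence networks on invariant scalars compute all equivariant polynomials at a tensor order that depends only on the symmetry. For compact groups, they also approximate all derivatives. Determining the optimal order, and controlling the number of terms in the sparse expansion, remain open.

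## References

[1] G. Bökman, F. Kahl, A. Flinth. ZZ-Net: A universal rotation equivariant architecture for 2D point clouds. *CVPR*, 2022.

[2] V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, P. Barceló. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. *NeurIPS*, 2023.

[3] Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64, 2010.

[4] N. Dym, T. Amir, G. C. Dang, C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.

[5] N. Dym, H. Maron. On the universality of rotation equivariant point cloud networks. *ICLR*, 2021.

[6] W. Fulton. *Young Tableaux*. Cambridge University Press, 1997.

[7] V. S. Grinberg, S. V. Sevast'yanov. Value of the Steinitz constant. *Funct. Anal. Appl.* 14, 1980.

[8] T. Halverson, A. Ram. Partition algebras. *European J. Combin.* 26, 2005.

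[9] S. Hordan, T. Amir, N. Dym. Weisfeiler Leman for Euclidean equivariant machine learning. *ICML*, 2024.

[10] S. Hordan, T. Amir, S. J. Gortler, N. Dym. Complete neural networks for complete Euclidean graphs. *AAAI*, 2024.

[11] S. Hordan, H. Derksen, M. Petrache, N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.

[12] A. B. Kempe. On regular difference terms. *Proc. London Math. Soc.* 25, 1894.

[13] P. Kidger, T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.

[14] P. T. Komiske, E. M. Metodiev, J. Thaler. Energy flow polynomials: A complete linear basis for jet substructure. *JHEP*, 2018.

[15] G. Kuperberg. Spiders for rank 2 Lie algebras. *Comm. Math. Phys.* 180, 1996.

[16] H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. *ICLR*, 2019.

[17] T. K. Petersen, P. Pylyavskyy, D. E. Speyer. A non-crossing standard monomial theory. *J. Algebra* 324, 2010.

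[18] V. L. Popov. Contraction of the actions of reductive algebraic groups. *Math. USSR-Sb.* 58, 1987.

[19] C. Procesi. *Lie Groups: An Approach through Invariants and Representations*. Springer, 2007.

[20] O. Puny, D. Lim, B. T. Kiani, H. Maron, Y. Lipman. Equivariant polynomials for graph neural networks. *ICML*, 2023.

[21] M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42, 1993.

[22] N. Robertson, P. D. Seymour. Graph minors II: Algorithmic aspects of tree-width. *J. Algorithms* 7, 1986.

[23] G. Rumer, E. Teller, H. Weyl. Eine für die Valenztheorie geeignete Basis der binären Vektorinvarianten. *Nachr. Ges. Wiss. Göttingen*, 1932.

[24] S. Villar, D. W. Hogg, K. Storey-Fisher, W. Yao, B. Blum-Smith. Scalars are universal: Equivariant machine learning, structured like classical physics. *NeurIPS*, 2021.

[25] H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

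## A. Proofs

In Sections A.1–A.4 we work over $\mathbb C$. The real case of Theorem 2 follows by splitting every factor into its real and imaginary parts.

### A.1. Multilinear forms and columns

Let $\Omega$ be a finite set, whose elements we call *boxes*. A *form* on $\Omega$ is a multilinear function of vectors $x_\omega\in\mathbb C^d$, $\omega\in\Omega$. Each box will be *owned* by one element of a finite set of *units*. Initially the units are the points: a polynomial of degree $D_i$ in $x_i$ polarizes to a form in which $i$ owns $D_i$ boxes.

A linear map $\phi$ *detects* $f$ if $\phi(f)\ne0$. A set spans a space exactly when every nonzero functional detects one of its members. We repeatedly use that a detected linear combination has a detected term.

A *column* $c$ is an ordered set of boxes of height $1\le|c|\le d$. Let $p_c$ be the determinant formed from the first $|c|$ coordinates of its vectors. If $|c|=d$, we call $p_c$ a *bracket*. Let $\mathcal B_d(\Omega)$ be the span of the *bracket products*, in which each box of $\Omega$ occurs once. We set $\mathcal B_d(\emptyset)=\mathbb C$.

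A *filling* $\tau$ of shape $\lambda$ by a set $Y$ is a bijection from the cells of the Young diagram $\lambda$ to $Y$. All diagrams have at most $d$ rows. Put
$$p_\tau=\prod_c p_c,\qquad E_\lambda=\bigotimes_c\Lambda^{|c|}\mathbb C^d,$$
where $c$ runs over the columns. Let $\wedge_\tau:(\mathbb C^d)^{\otimes Y}\to E_\lambda$ take the wedge product in each column. We use three classical facts [6, Chapters 8–9], [19].

**(F1)** The $p_\tau$ of shape $\lambda$ span the forms on $Y$ that are invariant under lower unitriangular matrices and have degree $\lambda_j$ in the $j$th coordinates. There are no such nonzero forms unless $\lambda$ is a partition. The space $\mathcal B_d(\Omega)$ consists of all $SL_d$-invariant forms. A form that is alternating in $d$ boxes is their bracket times a form on the other boxes.

**(F2)** Let $|c|\ge|c'|$, and fix a subset of $c'$. Then $p_cp_{c'}=\sum\pm p_{\tilde c}p_{\tilde c'}$, where the sum runs over all ways of exchanging this subset with an equally large subset of $c$.

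**(F3)** The $GL_d$-module $E_\lambda$ contains the irreducible module $V_\lambda$ once. Its other constituents $V_\mu$ have $\mu<\lambda$ in dominance order. Moreover, fix any total order on $Y$. Every $GL_d$-map $L$ from $(\mathbb C^d)^{\otimes Y}$ can be written as $\sum_\tau L_\tau\circ\wedge_\tau$. Here the $L_\tau$ are $GL_d$-maps, and the $\tau$ are standard fillings whose shapes occur in the image of $L$.

The last statement in (F3) is Schur–Weyl duality together with the standard basis of a Specht module.

Let $Y_1,\dots,Y_n$ be disjoint subsets of $\Omega$, and let $Z$ be the remaining set of boxes. Given diagrams $\lambda^r$ with $|Y_r|$ cells, let $\widehat\Omega$ consist of $Z$ and all their cells. We call the columns of these diagrams *sockets*. Given a form $h$ on $\widehat\Omega$ and fillings $\tau=(\tau_1,\dots,\tau_n)$, define a form $h_\tau$ on $\Omega$ by antisymmetrizing $h$ in each socket and then inserting the boxes according to $\tau$.

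The next lemma is a multilinear version of the usual degeneration to highest weight components [18].

**Lemma 6.** *Let $G\subseteq GL_d$, and let $\phi$ be a nonzero linear map on the $G$-invariant forms on $\Omega$. The shapes $\lambda^r$ can be chosen so that*
$$\tilde\phi(p_{\tau_1},\dots,p_{\tau_n},h)=\phi(h_\tau)$$
*extends to a well-defined, nonzero multilinear map. Here $h$ ranges over the $G$-invariant forms on $\widehat\Omega$.*

*Proof.* Apply (F3) to the identity map for each $Y_r$. This shows that $\phi$ detects some $h_\tau$. Among the tuples of shapes for which this happens, choose one that is minimal in the product of the dominance orders.

Suppose that $\sum_\sigma a_\sigma p_\sigma=0$, where the $\sigma$ are fillings of $\lambda^r$. The form $p_\sigma$ is the coordinate of $\wedge_\sigma$ along the highest weight vector of $E_{\lambda^r}$. So the image of $\sum a_\sigma\wedge_\sigma$ misses this vector, and all its constituents have shapes below $\lambda^r$. By (F3), the corresponding combination of the $h_\tau$ is a sum of forms of the same kind with a smaller $r$th shape. By minimality, $\phi$ annihilates it. ∎

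In particular, columns of equal height in one filling can be permuted among their sockets without changing $\phi(h_\tau)$.

Now let $\phi$ be a nonzero linear map on $\mathcal B_d(\Omega)$. For a set $U$ of units and $1\le r\le d$, define $\nu_r(U)$ to be the largest $n$ such that $\phi$ detects a form that is alternating in each of $n$ disjoint $r$-sets of boxes owned by $U$. Note that $\nu_1(U)$ is the number of boxes owned by $U$.

**Lemma 7.** *If $\nu_r(U')\le a$ for all $U'\subseteq U$ with $|U'|\le r$, then $\nu_r(U)\le d^2a|U|$.*

*Proof.* Let $n=\nu_r(U)$. Take a witnessing form, and order the $rn$ witnessing boxes by their owners. In these boxes the form factors through $(\Lambda^r\mathbb C^d)^{\otimes n}$. By (F3), $\phi$ detects a form that is alternating in the columns of a standard filling of some shape $\mu$ with $|\mu|=rn$ and $\mu_1\le n$. Since $rn\le(r-1)n+d\mu_r$, we have $\mu_r\ge n/d$.

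For each of the first $\mu_r$ columns, record the owners of its top $r$ boxes. These $r$-tuples increase weakly in every coordinate, so they take at most $r|U|$ values. By hypothesis each value occurs at most $a$ times. Hence $n/d\le ra|U|$. ∎

### A.2. A Steinitz lemma for almost commuting operators

The Steinitz lemma states that vectors of norm at most one in $\mathbb R^e$ with sum zero can be ordered so that all partial sums have norm at most $e$ [7]. We need a consequence for operators.

For tuples $J_i=(J_i^1,\dots,J_i^e)$ of Hermitian operators on a finite-dimensional Hilbert space, write
$$J_U^a=\sum_{i\in U}J_i^a,\qquad H_U=\sum_a(J_U^a)^2.$$
Let $\Pi_U$ be the spectral projection of $H_U$ for the interval $[0,1]$.

**Lemma 8.** *For every $e$ there are $n_0$ and $\delta>0$ with the following property. Let $n>n_0$, and suppose that $J_1,\dots,J_n$ satisfy*
$$H_{\{i\}}\le1,\qquad \|[J_i^a,J_i^b]\|\le\delta,\qquad [J_i^a,J_j^b]=0\quad(i\ne j).$$
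*If $\zeta\neq0$ and $J^a_{[n]}\zeta=0$ for all $a$, then $\Pi_U\zeta\ne0$ for some $U$ with $2\le|U|\le n_0$.*

*Proof.* Put $N=2(4e+3)^e$ and $n_0=N^2$. Normalize $\zeta$, and write $\langle A\rangle=\langle\zeta,A\zeta\rangle$. Since $\langle H_{[n]}\rangle=0$, the cross terms $\sum_a\langle J_i^aJ_j^a\rangle$, $i\ne j$, have nonpositive average. Averaging over all sets of size $n_0$ therefore gives such a set $Y$ with $\langle H_Y\rangle\le n_0$.

Suppose that there are counterexamples with $\delta\to0$, and identify each $Y$ with $[n_0]$. The operators have norm at most one. Along a subsequence, the expectation of every word in the $J_i^a$, $i\in Y$, converges. The limit does not depend on the order of the letters, so it is real. We obtain a normalized linear functional on the polynomials in $v_1,\dots,v_{n_0}\in\mathbb R^e$. It is nonnegative on $g^2$ and on $g^2(1-|v_i|^2)$ for every real polynomial $g$. By Putinar's moment theorem [21], such a functional is integration against a probability measure on the product of the unit balls.

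Write $v_U=\sum_{i\in U}v_i$. For $U\subseteq Y$ with $|U|\ge2$, the spectral measure of $H_U$ in the state $\zeta$ is supported in $[1,n_0^2]$. Its moments converge to those of $|v_U|^2$, so $|v_U|\ge1$ almost surely. Also, the mean of $|v_Y|^2$ is at most $n_0$. Hence there are vectors with
$$|v_i|\le1,\qquad |v_Y|\le N,\qquad |v_U|\ge1\ \text{ whenever } |U|\ge2.$$

Their average $\bar v$ has norm at most $1/N$. Order the vectors $v_i-\bar v$ by the Steinitz lemma. The partial sums of the $v_i$ of lengths $0,2,4,\dots,N$ then lie in a ball of radius $2e+1$, and their mutual distances are at least one. By volume there are at most $(4e+3)^e=N/2$ such points. We have $N/2+1$ of them, a contradiction. ∎

### A.3. Splitting several bracket products at once

An *instance* consists of the following data.

- A finite set $I$ of units.
- Finitely many *factors* $\mathcal B_{d_j}(\Omega_j)$, whose boxes are owned by units of $I$. We call $d_j$ the *rank*. Each factor is declared *heavy* or *light*. A light factor has a *scale* $M_j\ge1$, and no unit owns more than $M_j$ of its boxes. There is no restriction on heavy factors.
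- A nonempty finite list of *weights* $q_1,q_2,\dots:I\to[0,1]$, extended additively to subsets of $I$.
- A nonzero functional $\phi$ on the tensor product of the factors.

The *type* of an instance records the ranks, which factors are heavy, and the number of weights. Factors without boxes are allowed.

**Proposition 9.** *For every type there are constants $C$ and $\eta>0$ with the following property. For every instance of that type with $q_1(I)\ge C$, there are a number $\theta\in[\eta,1-\eta]$, a red–blue colouring of $I$, a set $T$ of at most $C$ units, and bracket products $f_j$ with $\phi(\bigotimes_jf_j)\ne0$, such that:*

*(a) For each weight $q_l$, the red units have total weight $\theta q_l(I)\pm C$.*

*(b) In a light factor, at most $CM_j$ brackets of $f_j$ have owners of both colours.*

*(c) In a heavy factor, the brackets of $f_j$ can be coloured so that each box not owned by $T$ lies in a bracket of its owner's colour, and so that $\theta|\Omega_j|/d_j\pm C$ brackets are red.*

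We induct on the numbers of heavy factors of each rank, ordered lexicographically from the largest rank down. This is a well-order. The light factors and the number of weights are arbitrary at each stage.

*Proof when there are no heavy factors.* Represent $\phi$ as evaluation at a nonzero vector $\zeta\in\bigotimes_j(\mathbb C^{d_j})^{\otimes\Omega_j}$ that is fixed by $\prod_jSU(d_j)$. Let $q(i)$ be the vector of weights of the unit $i$, and let $P$ be the orthogonal projection onto $q(I)^\perp$. For a small $\varepsilon>0$, let $J_i$ have two kinds of components:

- the coordinates of $\varepsilon Pq(i)$, as scalar operators;
- the operators $\varepsilon\xi_i/M_j$, for each factor $j$ and each $\xi$ in an orthonormal basis of the traceless Hermitian $d_j\times d_j$ matrices. Here $\xi_i$ is the sum of the actions of $\xi$ on the boxes of $\Omega_j$ owned by $i$.

The number $e$ of components depends only on the type. We have $J_I\zeta=0$, and $H_{\{i\}}\le1$ for small $\varepsilon$. Each $H_U$ is a scalar plus a combination of Casimir operators. It therefore commutes with $J_{U'}$ whenever $U'$ contains $U$ or is disjoint from $U$.

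We maintain a partition of $I$, together with a nonzero invariant vector in the joint range of the $\Pi_U$ over its parts. Start with the singletons and $\zeta$. The operators $J_U^a$ of the parts preserve this joint range and have norm at most one there. A commutator of two components of $J_U$ is either zero or $\varepsilon/M_j$ times a bounded linear combination of components. So Lemma 8 applies to the parts, once $\varepsilon$ is small enough in terms of the type.

While there are more than $n_0$ parts, merge between $2$ and $n_0$ of them as provided by Lemma 8, and apply the projection of their union to the vector. The new vector is nonzero, invariant, and in the joint range for the new partition.

The sets that occur, together with $I$, form a rooted tree in which every node has at most $n_0$ children. All the projections used commute. Hence $\Pi_A\zeta\neq0$ for every node $A$. Put $Q=q_1(I)\ge2$. Descending from the root, always to a child of largest $q_1$-weight, we find a node $A$ with
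$$Q/(2n_0)<q_1(A)\le Q/2.$$
Colour $A$ red and the rest blue, and let $T=\emptyset$.

Since $\Pi_A\ne0$, we have $|Pq(A)|\le1/\varepsilon$. Define $\theta$ by $q(A)=\theta q(I)+Pq(A)$. This gives (a). Moreover $1/(4n_0)\le\theta\le3/4$ when $Q\ge4n_0/\varepsilon$.

Next decompose the tensor power on the red boxes of each factor into $GL_{d_j}$-isotypic components. The operator $H_A$ is scalar on each product of such components. So $\zeta$ has a nonzero part in one product, with shapes $\mu^j$, on which $H_A\le1$. For $d_j\ge2$ we may assume that the basis contains $\operatorname{diag}(1,0,\dots,0,-1)/\sqrt2$. It follows that
$$\mu^j_1-\mu^j_{d_j}\le\sqrt2\,M_j/\varepsilon .$$
Apply (F3) to the isotypic projections. Then $\phi$ detects a tensor product of invariant forms, the $j$th of which is alternating in the columns of a filling of $\mu^j$ by the red boxes. By (F1), that form is divisible by $\mu^j_{d_j}$ entirely red brackets. At most $d_j(\mu_1^j-\mu^j_{d_j})$ red boxes remain. Expanding the quotients into bracket products and choosing a detected term gives (b). ∎

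*Proof of the induction step.* Fix a heavy factor $\mathcal B_d(\Omega)$. We view $\phi$ as a linear map from this factor to the dual of the tensor product of the others. Let $K$ be an integer, to be chosen in Step 6. Constants in $O(\cdot)$ depend on the type but **not on $K$**.

**Step 1: A reserve of brackets.** Choose a set of at most $d$ units for which $\nu_d$ is largest. By (F1), a detected form is divisible by a product $g$ of that many brackets owned by these units. Put these brackets into a *reserve*, remove their boxes, and replace $\phi$ by the nonzero map $f\mapsto\phi(gf)$. Do this $K$ times in total.

Let $\Omega_0$ be the set of remaining boxes. Let $M$ be the largest remaining value of $\nu_d$ on sets of at most $d$ units. The values of $\nu_d$ never increase in this process. So the reserve has $R\ge KM$ brackets, and they are owned by at most $Kd$ units. These units will be put in $T$.

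If $\Omega_0$ is empty, delete the factor, apply the induction hypothesis, and colour $\lfloor\theta R\rfloor$ reserve brackets red and the others blue. From now on assume that $\Omega_0$ is nonempty, so that $M\ge1$.

**Step 2: Clusters.** Put $a_d=M$. For $r=d-1,\dots,1$, put
$$b_r=d^3a_{r+1},\qquad a_r=7db_r.$$
All these numbers are $O(M)$.

We perform rounds $r=d-1,\dots,1$. In round $r$, as long as some set of at most $r$ unclustered units has $\nu_r\ge a_r$, declare it a *cluster of class $r$*. Choose $a_r$ witnessing $r$-sets of boxes, and call them its *wedges*. Replace $\phi$ by its composition with the antisymmetrizing projections of these wedges. The new map is nonzero, because these projections fix the witnessing form.

If the new map detects a form, then the old map detects a version of that form with boxes permuted inside the cluster. So the replacement increases no $\nu_\ell(U)$ for which $U$ contains the cluster or is disjoint from it.

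At the start of round $r$, every set of at most $r+1$ unclustered units has $\nu_{r+1}\le a_{r+1}$. By Lemma 7 and the preceding remark, the final map satisfies
$$\nu_{r+1}(U)\le b_ru\quad\text{whenever $U$ is a union of $u$ clusters of class } r. \tag{2}$$
The wedges are disjoint, so the final map is unchanged by antisymmetrization in any of them. Each unit that remains unclustered owns at most $a_1$ boxes of $\Omega_0$. This also holds for $d=1$, where there are no rounds.

**Step 3: Spreading out the tall columns.** Let $Y_r$ be the boxes of $\Omega_0$ owned by clusters of class $r$, and let $Z$ be the other boxes of $\Omega_0$. Apply Lemma 6 with $G=SL_d$. Fix fillings $\tau_r$ and a form $h$ on which $\tilde\phi$ is nonzero. Call a column of $\tau_r$ *tall* if its height exceeds $r$.

*Claim: the fillings can be chosen so that each cluster of class $r$ owns at most $da_r$ boxes in tall columns.*

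We treat one class at a time and keep the other arguments of $\tilde\phi$ fixed. Let $u$ be the number of clusters of class $r$, and write $b=b_r$. The form $h_\tau$ is alternating in every column. By (2), any detected filling therefore has these two properties:

1. It has at most $bu$ tall columns.
2. For any two clusters, possibly equal, at most $2b$ columns contain more than $r$ boxes from their union.

By the first property, at most $dbu$ wedges meet a tall column. So at least $6dbu$ wedges do not. Antisymmetrize $p_{\tau_r}$ in all of the latter. This leaves the value of $\tilde\phi$ unchanged.

The product over the columns that are not tall depends only on the first $r$ coordinates of the vectors. Apply (F1) in dimension $r$. After antisymmetrization, this product is divisible by the minor of each of these wedges, and the quotient is a combination of products of column minors. Hence there is a detected filling of the same shape in which at least $6dbu$ wedges are columns. Divide these columns into *batches* of $3b$, each batch belonging to one cluster. Fewer than $3b$ columns per cluster are left over, so there are at least $du$ batches.

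Call the boxes that now lie in tall columns *old*. There are at most $dbu$ of them. Suppose that some cluster $U$ has old boxes in at least $3b$ tall columns. Pair $3b$ such columns with the columns of an unused batch, belonging to a cluster $U'$. In each pair, use (F2) to move the whole wedge into the tall column. Choose a detected term of the resulting expansion.

Each of these $3b$ tall columns now contains $r$ boxes of $U'$ that are not old. By the second property, at most $2b$ of them still contain an old box of $U$. No old box has entered a tall column. So the number of old boxes in tall columns has fallen by at least $b$.

Repeat this operation while possible. It can be repeated at most $du$ times, so the batches suffice. At the end, each cluster has fewer than $3bd\le a_r$ old boxes in tall columns. It has at most $ra_r$ other boxes there, since these come from its wedges. As $r+1\le d$, the claim follows.

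**Step 4: A simpler instance.** Let $Y_{r,\ell}$ be the set of boxes in columns of height $\ell$ of $\tau_r$, and put $M'=da_1=O(M)$. The new units are the clusters, the unclustered units, and the sockets. Each socket owns its own cells. Replace the chosen factor by:

- the heavy factors $\mathcal B_\ell(Y_{r,\ell})$, for $1\le r,\ell<d$;
- the light factors $\mathcal B_d(Y_{r,d})$, for $1\le r<d$, with scale $M'$;
- the light factor $\mathcal B_d(\widehat\Omega)$, with scale $M'$.

The scales are valid by Steps 2 and 3. Keep the other factors, multiplying the scales of the light ones by $d$. A choice of bracket products on the sets $Y_{r,\ell}$ gives fillings of the shapes $\lambda^r$. Thus $\tilde\phi$ defines a nonzero functional on the new tensor product.

Keep the old weights, summed over clusters, divided by $d$, and set to zero on sockets. Add the following weights:

- the indicator of the sockets of height $\ell$ in $\lambda^r$, for each $r<d$ and $\ell\le d$;
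- the number of boxes owned in $Y_{r,d}$ divided by $M'$, for each $r<d$;
- the number of boxes owned in $Z$ divided by $M'$.

The new type depends only on the old type, and it is earlier in the induction. If $C$ is large enough, the induction hypothesis applies. It gives $\theta\in[\eta,1-\eta]$, a colouring, a set $T'$ of $O(1)$ units, and detected bracket products. The constant $\eta$ does not depend on $K$.

Give each clustered unit the colour of its cluster. Let $T$ consist of the owners of the reserve and all original units that lie in $T'$ or in a cluster of $T'$. Condition (a) for the old weights, and conditions (b) and (c) for the retained factors, now hold. Fix the bracket products in the retained factors.

**Step 5: Reassembling the factor.** We have obtained new fillings $\tau_r$ and a bracket product $h$ on $\widehat\Omega$ such that $h_\tau$ is detected. Columns of height less than $d$ are coloured by (c). Give their boxes the colour of the column, and give all other boxes of $\Omega_0$ their owner's colour. By (a) and (c), the number of red boxes is $\theta|\Omega_0|+O(M)$. By (b), all but $O(M)$ columns are monochromatic.

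Suppose that $\lambda^r$ has $n_{r,\ell}$ columns of height $\ell$. The number of red columns of that height is $\theta n_{r,\ell}+O(M)$, and so is the number of red sockets. By Lemma 6 we may permute columns of equal height. We can therefore arrange that all but $O(M)$ columns are monochromatic and sit in a socket of their own colour.

Expand the antisymmetrizations in $h_\tau$ and choose a detected bracket product. By (b) for $h$, only $O(M)$ of its brackets contain boxes of both colours. Finally, expand the antisymmetrizations of Step 2 and again choose a detected term. This permutes boxes inside clusters, and we transport the colours by the same permutation.

The result is a bracket product $f$ on $\Omega_0$ that is detected by the map obtained at the end of Step 1. For a constant $\gamma$ independent of $K$, it has these properties:

- boxes not owned by $T$ have their owner's colour;
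- the number of red boxes is $\theta|\Omega_0|\pm\gamma M$;
- at most $\gamma M$ brackets contain both colours.

**Step 6: Spending the reserve.** Choose $K=\lceil3\gamma/\eta\rceil$, so that $\eta R\ge3\gamma M$. The original functional detects $f$ times the reserve.

Pair each two-coloured bracket with its own reserve bracket. Use (F2) to move all its red boxes into the reserve bracket. In every term, one of the two new brackets contains only red boxes and reserve boxes, and we colour it red. The other contains only blue boxes and reserve boxes, and we colour it blue. Choose a detected term. The monochromatic brackets of $f$ keep their colour.

All brackets are now coloured except for the unused reserve brackets, of which there are at least $R-\gamma M$. The number of red brackets is $\theta|\Omega_0|/d\pm2\gamma M$. It falls short of $\theta|\Omega|/d$ by $\theta R\pm2\gamma M$. By the choice of $K$, this shortfall lies between $0$ and $R-\gamma M$. So we can colour the unused reserve brackets to reach $\theta|\Omega|/d\pm1$ red brackets.

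All reserve boxes are owned by $T$, so (c) holds. Finally $|T|\le Kd+O(1)$, and $K$ depends only on the type. ∎

### A.4. Proof of Theorem 2

We first pass from brackets to a general group. Identify $V$ with $\mathbb C^d$.

**Lemma 10.** *There are integers $c$ and $w$ with the following property. Let $I$ be finite, and let $S\subseteq I$ have $w$ elements. Every invariant polynomial on $V^I$ is a sum of products of invariants*
$$f'\big((x_i)_{i\in A\cup T}\big)\,f''\big((x_i)_{i\in B\cup T}\big).$$
*Here $I=A\sqcup T\sqcup B$ depends on the term, $|T|\le c$, and both $A$ and $B$ contain more than $c$ elements of $S$.*

*Proof.* By polarization, it suffices to treat $G$-invariant forms on a set $\Omega$ of boxes owned by $I$. Let $\phi$ be a nonzero functional on these forms. We must find a detected product of the stated kind.

Apply Lemma 6 with the single set $Y_1=\Omega$. After antisymmetrization, $h$ is an invariant multilinear function of one element of $\Lambda^\ell V$ for each socket of height $\ell$.

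Put $E=\bigoplus_{\ell=1}^d\Lambda^\ell V$. Weyl's polarization theorem [25, 19] states that the invariants of any number of copies of $E$ are generated by polarizations of the invariants of $\dim E$ copies. By Hilbert's finiteness theorem, they are therefore generated in degree at most some $\beta=\beta(G,V)$. Taking multilinear parts, we may assume that $h$ is a product of invariants on disjoint *packets* of at most $\beta$ sockets each.

Fix such an $h$ and a filling with $\tilde\phi\ne0$. Let $\Omega_\ell$ be the set of boxes in columns of height $\ell$. Apply Proposition 9 to the heavy factors $\mathcal B_\ell(\Omega_\ell)$, $1\le\ell\le d$, with the indicator of $S$ as the only weight. The constants depend only on $d$. We obtain a detected filling $\tau$ in which $\theta n_\ell+O(1)$ of the $n_\ell$ columns of height $\ell$ are red.

Classify the packets by the multiset of their socket heights. There are boundedly many classes. In each class, colour a fraction $\theta$ of the packets red, rounding down, and colour the others blue. Then $\theta n_\ell+O(1)$ sockets of height $\ell$ are red. Permute columns of equal height so that all but $O(1)$ columns sit in sockets of their own colour. Add the owners of the boxes in the exceptional columns to $T$. Now $|T|\le c$ for some $c=c(G,V)$.

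Let $A$ and $B$ be the red and blue units outside $T$. The detected form $h_\tau$ equals $f'f''$, where $f'$ and $f''$ are the products over the red and blue packets. They involve only boxes owned by $A\cup T$ and $B\cup T$, respectively. Both $A$ and $B$ contain at least $\eta w-C-c$ elements of $S$. Choose $w\ge C$ so that this number exceeds $c$. ∎

*Proof of Theorem 2.* We use the standard passage from separators to tree decompositions [22]. Put $k=w+c$. We prove by induction on $|I|$ that, for each $S\subseteq I$ with $|S|\le w$, every invariant on $V^I$ is a sum of $k$-tree products that each have a bag containing $S$.

If $|I|\le w$, one bag suffices. Otherwise enlarge $S$ to size $w$ and apply Lemma 10. For each term $f'f''$, put
$$S'=(S\cap A)\cup T,\qquad S''=(S\cap B)\cup T.$$
These sets have fewer than $w$ elements, and $A\cup T$ and $B\cup T$ are proper subsets of $I$. Expand $f'$ and $f''$ by induction, with distinguished bags containing $S'$ and $S''$.

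For each pair of terms, join the two distinguished bags to a new bag $S\cup T$ with factor $1$. A point that occurs in both trees lies in $T$, and hence in all three bags. A point of $S\setminus T$ lies in the distinguished bag on its own side. So the connectedness condition holds, and the result is a $k$-tree product. ∎

### A.5. Proof of Theorem 3

For a function $f$ of $n$ vectors, write
$$\Sigma f(X)=\sum_{\iota:[n]\to[m]}f(x_{\iota(1)},\dots,x_{\iota(n)}).$$

*Ad (i).* Every network with $\rho(t)=t^2$ is a polynomial map. Conversely, let $F\in\mathcal R(m)$ be polynomial. Then $m!\,F$ is the sum of $F(x_{\iota(1)},\dots,x_{\iota(m)})$ over all injective $\iota$. By inclusion–exclusion on coincidences among the indices, $F$ is a sum of maps $\Sigma f$ with $G$-equivariant polynomials $f:V^n\to W$.

For $y\in W^*$, regard $y(f(x_1,\dots,x_n))$ as an invariant of $n+1$ vectors in $V\oplus W^*$. Expand it by Theorem 2, set the unused components to zero, and take the part that is linear in $y$. This writes $f$ as a sum of $k$-tree products in which one factor is equivariant with values in $W$ and all others are invariant. Take the node of that factor as the root. If $W^*\cong V$, the same argument works with $V$ in place of $V\oplus W^*$. If $W$ is trivial, apply Theorem 2 directly to the coordinates of $f$.

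Consider one such product. Working from the leaves, define for each node $t$ a tensor indexed by the maps $B_t\to[m]$:
$$N_t=f_t\prod_{t'\text{ child of }t}\ \sum_{\text{indices in }B_{t'}\setminus B_t}N_{t'} .$$
By the connectedness condition, summing the entries of the root tensor gives $\Sigma$ of the product, up to a power of $m$. Store each tensor as a tensor of order $k$ that is constant in the unused indices.

Summing over an index and permuting indices are equivariant linear maps. The squaring activation computes products through $4ab=(a+b)^2-(a-b)^2$, and it carries values unchanged by taking $b=1$. Each invariant factor is a polynomial in the input channels. The root factor has the form $\sum_cg_c\psi_c$ with invariant $g_c$, so the output layer completes the computation. Different products are computed in parallel channels and added.

*Ad (ii).* Polynomial maps are dense in $C^s$ on compact sets. Averaging over $G$ and the permutations shows that the polynomial maps in $\mathcal R(m)$ are dense among its $C^s$ maps. By (i), it remains to replace the squaring activation. As in [13], choose $a$ with $\rho''(a)\ne0$. Then
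$$\frac{\rho(a+\varepsilon t)-2\rho(a)+\rho(a-\varepsilon t)}{\varepsilon^2\rho''(a)}\longrightarrow t^2\qquad(\varepsilon\to0),$$
locally uniformly with all derivatives. Substituting the left side for each square gives networks with activation $\rho$ that converge in the same sense. ∎

### A.6. Proofs of Propositions 1 and 5

*Proof of Proposition 1.* An invariant of fewer than $d$ vectors is a polynomial in their scalar products. A graph on $n$ vertices with treewidth less than $k$ has at most $(k-1)n$ edges. So each $k$-tree product is a polynomial in at most $kn$ scalar products, counting the squared norms. There are finitely many such sets of scalar products. Hence the part of the span of the tree products with degree at most $s$ has dimension $O(s^{kn})$.

The ring of symmetric invariants has Krull dimension at least $dn-\binom d2$, which exceeds $kn$. So its part of degree at most $s$ grows faster than $s^{kn}$, and the same is true of the ideal generated by $\prod_i|x_i|^2$. Some homogeneous element of this ideal therefore lies outside the span. ∎

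*Proof of Proposition 5.* We first show that every Taylor polynomial of a network at the origin is a sum of terms $\Sigma g$, with $g$ a $k$-tree product.

Temporarily allow a factor of a tree product to contain Kronecker deltas between the indices assigned to its bag. Let $\mathcal A$ be the span of the order $k$ tensors obtained from such products by leaving the $k$ indices of one bag free and summing over all others.

The space $\mathcal A$ contains the input channels and the constant permutation invariant tensors. It is closed under entrywise products, by gluing two trees along the free bag. It is closed under permuting indices and under multiplying by a delta. It is also closed under summing over an index: attach a new free bag in which that variable is replaced by a fresh one. These last three operations generate all equivariant linear maps on tensors of order $k$ [8].

At $X=0$, every hidden tensor is permutation invariant, and so are the derivatives of $\rho$ evaluated on it. By induction on the layers, all Taylor polynomials of hidden tensors therefore lie in $\mathcal A$. After the final summation, each delta can be removed by identifying two variables that share a bag. This preserves the tree product condition and proves the assertion.

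Now take $f$ from Proposition 1, let $s$ be its degree, and let $m\ge s$. Suppose that $\Sigma f$ is a $C^s$ limit of networks near the origin. Subspaces of a finite-dimensional space are closed, so
$$\Sigma f=\sum_{j\le s}\Sigma g_j,$$
where $g_j$ is a sum of $k$-tree products of degree $s$ in $j$ vectors. We may split into multihomogeneous parts, delete unused variables and symmetrize. So we may assume that each $g_j$ is symmetric and vanishes whenever one of its arguments is zero.

Replace $g_n$ by $g_n-f$, so that $\sum_j\Sigma g_j=0$. If some $g_j$ is nonzero, take the largest such $j$. The monomials of the sum that involve all of $x_1,\dots,x_j$ add up to $j!\,g_j\ne0$, which is impossible. So $f$ equals the original $g_n$. This contradicts Proposition 1. ∎

### A.7. Proof of Theorem 4

The lower bounds follow from Proposition 1. For the upper bounds we may use complex coefficients.

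**The plane.** The invariants are spanned by the monomials $\prod_iz_i^{a_i}\bar z_i^{b_i}$ with $\sum a_i=\sum b_i$. Factor out powers of $|z_i|^2$, so that $a_ib_i=0$ for all $i$. Choose $i,j$ with $a_i,b_j>0$, factor out $(z_i\bar z_j)^{\min(a_i,b_j)}$, and repeat. Each step exhausts one of its two points. Hence the chosen pairs form a forest, and the monomial is a $2$-tree product.

**Space.** Identify $\mathbb C^3$ with the traceless $2\times2$ matrices, with $\langle x,y\rangle=\frac12\operatorname{tr}(xy)$. The $SO(3)$-invariants are the invariants under conjugation by $SL_2$.

The ideal generated by the $\langle x_i,x_i\rangle$ is prime, since it defines a product of irreducible quadrics. So an invariant that vanishes on all tuples of null vectors equals $\sum_i\langle x_i,x_i\rangle f_i$, and the $f_i$ can be made invariant by averaging. By induction on the degree, it suffices to represent a homogeneous invariant on tuples of null vectors.

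Every null vector has the form $x_i=s_is_i^T\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ with $s_i\in\mathbb C^2$. The invariant becomes an $SL_2$-invariant of even degree in each $s_i$. Place the points at the corners of a convex polygon. By [12, 23], the invariant is a linear combination of products $\prod_{ij\in E(H)}\det(s_i,s_j)$, where $H$ is a noncrossing multigraph with even degrees.

Draw parallel edges separately. Since all degrees are even, the faces of $H$ can be properly coloured black and white with the outer face white. Each edge borders exactly one black face. A black face with corners $i_1,\dots,i_l$ contributes $\pm\operatorname{tr}(x_{i_1}\cdots x_{i_l})$. For $l=2$ this is a multiple of a scalar product.

The chords of $H$ dissect the convex polygon into smaller polygons that are glued in a tree pattern. Each black face with $l\ge3$ is one of them. The other polygons can be triangulated, using bags with factor $1$. It therefore suffices to write $\operatorname{tr}(x_1\cdots x_l)$ as a sum of $4$-tree products in which every two cyclically consecutive points share a bag. The trees can then be glued along the chords.

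While the word has more than three letters, reduce its first three by the identity
$$xyz=\langle x,y\rangle z-\langle x,z\rangle y+\langle y,z\rangle x+\tfrac12\operatorname{tr}(xyz)\,\mathrm{Id}.$$
In each term the current word has the form $x_ax_jx_{j+1}\cdots x_l$ with $a<j$, starting from $a=1$ and $j=2$. For each reduction, append the bags
$$\{l,a,j-1,j\},\qquad\{l,a,j,j+1\}$$
to a path, and put the scalar coefficient in the second bag. If the identity matrix was chosen, also append $\{l,j+1,j+2\}$. When two or three letters remain, put their trace in a last bag $\{l,a,j-1,j\}$. A term with one remaining letter has trace zero.

Each point occurs in consecutive bags of this path. Every pair $\{i,i+1\}$ shares a bag, and so does $\{l,1\}$. Hence $\kappa(SO(3),\mathbb R^3)\le4$. ∎
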